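\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\K{\mathsf{K}}
\def\one{\mathbf{1}}
\def\bff{\mathbf{f}}
\def\bh{\mathbf{h}}
\def\bx{\mathbf{x}}
\def\bB{\mathbf{B}}
\def\bI{\mathbf{I}}
\def\bQ{\mathbf{Q}}
\def\Pol{\mathcal{P}^\star}
\def\ts{\tau^\star}

\begin{document}

\title{When Event-Driven Beamforming Achieves the Capacity of Gauss--Markov Fading Channels with Priced Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a link with $L\ge2$ transmit antennas and one receive antenna over spatially i.i.d.\ Rayleigh fading that is first-order Gauss--Markov with correlation $\rho$. The transmit power is at most $P$ in each slot. The receiver knows the channel and may send an error-free, instantaneous and unquantized report about it at a price of $\alpha$ nats. Earlier work optimized the report times for a transmitter that keeps the last reported beam. A transmitter can also move its beam during silence or spread its power over several directions, and the receiver can time its reports accordingly. This paper optimizes over all of these choices. For all parameters, holding the last beam and reporting when its alignment with the channel falls below a threshold is shown to be globally optimal among beamforming strategies. Whether this policy achieves the Shannon capacity, net of feedback cost, is governed by $\Delta=\min\{\alpha,\sqrt{\alpha P(1-\rho^2)}\}$. It achieves capacity exactly if $\Delta\le\Delta_L^-\min(1,P)$, and it does not if $P\ge1$ and $\Delta\ge\Delta_L^+$, where the positive constants $\Delta_L^\pm$ depend only on $L$. In particular, at every SNR and price, the capacity under sufficiently slow fading equals the value of a two-variable dynamic program. For prices below one bit, the gap to capacity is $O(P^{-L})$ uniformly in $\rho$, with an explicit constant.
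\end{abstract}

\section{Introduction}

Channel state information (CSI) raises the rate of a multi-antenna transmitter, but it ages and is costly to refresh. Huang, Lau and Kim \cite{HLK} asked how little feedback is needed for a given throughput. They charged a fixed price per report and maximized \emph{net throughput}, the throughput less the average feedback cost. Their transmitter beamforms along the last reported direction, and their optimal receiver reports when the alignment between beam and channel drops below a threshold.

That result gives the best performance of one architecture. It does not give a limit for the link. When reports are event-driven, silence is informative. The two ends can agree on a sequence of beams to be used as long as the receiver does not object, or on a sequence of covariance matrices that hedge against outdated CSI. The best transmitter then depends on the reporting rule and conversely, and the joint problem is not convex. This paper proves converses that cover all such schemes. For Gauss--Markov Rayleigh fading under a per-slot power constraint $P\ge1$, they determine up to constants when threshold feedback with a held beam achieves the Shannon capacity.

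\subsection{Prior Works}

The threshold theorem of \cite{HLK} assumes that the alignment is stochastically monotone, and it uses a transition kernel in which alignment and channel power evolve separately. The approach was carried to interference channels in \cite{HLK2}. Sun, Dong and Liang \cite{SDL} studied feedback control for the Gauss--Markov model and used a two-variable state as an approximation. Periodic feedback for that model is optimized in \cite{MS}. These works prescribe how the transmitter uses a report.

Conditions for beamforming to achieve capacity are known when the transmitter's information is specified in advance, as a channel mean or covariance \cite{VM,JG} or as the output of a quantizer \cite{SJ}. When the feedback itself is designed, single-letter capacities are known for memoryless fading \cite{LLC}. For finite-state channels with costly feedback, Asnani, Permuter and Weissman \cite{APW} give a multi-letter formula. We know of no earlier determination of the capacity-achieving strategy for a temporally correlated multi-antenna channel with controlled CSI feedback.

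The closest results on informative silence come from paging and remote estimation. Hajek, Mitzel and Yang \cite{HMY} proved the joint optimality of distance thresholds for symmetric and Gaussian random walks. Related theorems appear in \cite{LM,NBTV}. We take from \cite{HMY} the idea of replacing a reporting rule by a threshold rule with the same reporting probabilities; a one-slot version appears in \cite{SIE}. The comparison in \cite{HMY,LM,NBTV} rests on majorization and rearrangement inequalities. These are not available for beam directions when $L\ge3$, because large balls in complex projective space are not isoperimetric. We compare alignments one direction at a time, which needs no rearrangement.

\subsection{Contributions and Organization}

Let $C$ be the capacity net of feedback cost in the model of Sections~\ref{S:Model} and~\ref{S:Form}. Let $J^\star$ be the best net throughput of a threshold policy with a held beam, and let $\Delta$ be as in the abstract. The results are as follows.
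\begin{enumerate}
\item For all parameters, no causal beamforming strategy exceeds $J^\star$ (Theorem~\ref{T:BF}).
\item If $\Delta\le\Delta_L^-\min(1,P)$, then $C=J^\star$ (Theorem~\ref{T:Cap}). This is the main result.
\item If $P\ge1$ and $\Delta\ge\Delta_L^+$, then $C>J^\star$ (Theorem~\ref{T:Strict}).
\item If $\alpha<\ln2$, then $C-J^\star$ is at most an explicit multiple of $P^{-L}$ (Proposition~\ref{P:Gap}).
\end{enumerate}
Section~\ref{S:BF} treats beamforming, Section~\ref{S:Cap} treats arbitrary transmission, and Section~\ref{S:Con} concludes. The proofs are in the Appendix.

{\bf Notation}: Rates are in nats. We write $(a)^+=\max(a,0)$ and $\E[Z;A]=\E[Z\one_A]$. The symbols $\Gamma_j,\Gamma'_j$ denote gamma variables of shape $j$ and unit scale. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $L$.

\section{System Model}\label{S:Model}

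Fix $L\ge2$, $P>0$, $\alpha>0$ and $0\le\rho<1$, and put $\epsilon:=1-\rho^2$. The output and the channel satisfy
\begin{equation}
Y_t=\bh_t^\dagger\bx_t+Z_t,\qquad \bh_{t+1}=\rho\bh_t+\sqrt\epsilon\,\boldsymbol\xi_{t+1},
\end{equation}
where $\bh_0,\boldsymbol\xi_t\sim\mathcal{CN}(\mathbf 0,\bI_L)$ and $Z_t\sim\mathcal{CN}(0,1)$ are independent. The two ends share independent randomness $\Omega$. Let $\mathcal F_t:=\sigma(\Omega,\bh_0,\dots,\bh_t)$.

At the start of slot $t$ the receiver chooses $\mu_t\in\{0,1\}$. If $\mu_t=1$, it pays $\alpha$ and sends a report, which arrives at once and without error. The decision and the report are arbitrary $\mathcal F_t$-measurable variables. Thus the feedback concerns the channel and does not depend on the data. Let $\mathcal T_t$ be generated by $\Omega$ and by the decisions and reports up to slot $t$. The input $\bx_t$ is a function of $\mathcal T_t$ and of an independent uniform message, and it obeys the per-slot constraint
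\begin{equation}\label{E:Power}
\E\big[\|\bx_t\|^2\mid\mathcal T_t\big]\le P.
\end{equation}

For a unit vector $\bff$, define
\[
g:=\|\bh\|^2,\qquad y:=|\bff^\dagger\bh|^2,\qquad u:=g-y,\qquad z:=y/g.
\]
We call $g$ the \emph{power}, $z$ the \emph{alignment} and $x=(y,u)$ the \emph{state}. Pointing the beam at the channel changes $x$ to $x^\circ:=(g,0)$. With $r(y):=\ln(1+Py)$, the rate lost through misalignment is $c(x):=r(g)-r(y)$. It satisfies
\begin{equation}\label{E:c}
\frac{Pu}{1+Pg}\le c(x)\le\min\{Pu,\ \ln(1+u/y)\}.
\end{equation}
For $t\ge1$ put $\sigma_t^2:=1-\rho^{2t}\le t\epsilon$ and $\kappa_t:=\rho^{2t}/\sigma_t^2\le1/(t\epsilon)$.

\begin{lemma}\label{L:Chan} Fix a unit vector $\bff$.
\begin{enumerate}
\item The state $X_t=(y_t,u_t)$ and the power $g_t$ are each Markov with respect to $(\mathcal F_t)$. Given $X_0=(y,u)$,
\begin{equation}\label{E:Poisson}
X_t\overset{d}{=}\sigma_t^2\big(\Gamma_{1+N'},\,\Gamma'_{L-1+N''}\big),
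\end{equation}
where $N',N''$ are Poisson with means $\kappa_ty,\kappa_tu$, and the two coordinates are independent.
\item Given $\mathcal F_t$ and the whole power sequence, $z_{t+1}$ has a law $M_{g_t,g_{t+1}}(z_t,\cdot)$. The kernels $M_{g,g'}$ do not depend on $\bff$. Each has a density, is stochastically nondecreasing in $z$, and preserves the law $\mathrm{Beta}(1,L-1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{A:Chan}. \end{IEEEproof}

Let $\K$ denote the transition operator of $X_t$ for a fixed beam. For $\rho>0$ we also use the representation
\begin{equation}\label{E:BM}
\bh_t=\rho^t\big(\bh_0+\bB(\Lambda_t)\big),\qquad\Lambda_t:=\rho^{-2t}-1,
\end{equation}
where $\bB$ is a Brownian motion in $\mathbb C^L$ with $\bB(1)\sim\mathcal{CN}(\mathbf0,\bI_L)$.

\section{Problem Formulation}\label{S:Form}

A sequence of codes with lengths $T\to\infty$, rate $R$ and vanishing error probability has net rate $R-\alpha\limsup_T\frac1T\sum_{t<T}\E\mu_t$. The \emph{net capacity} $C$ is the supremum of the net rates, over all codes and feedback rules.

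A \emph{strategy} consists of a feedback rule and $\mathcal T_t$-measurable matrices $\bQ_t\succeq0$ of unit trace. It is a \emph{beamforming strategy} if every $\bQ_t$ has rank one. Its net throughput is $\limsup_TJ_T$, where
\begin{equation}
J_T:=\frac1T\sum_{t=0}^{T-1}\E\big[r(\bh_t^\dagger\bQ_t\bh_t)-\alpha\mu_t\big].
\end{equation}

Two standard facts relate codes and strategies. First, a code defines a strategy with $P\bQ_t\succeq\E[\bx_t\bx_t^\dagger\mid\mathcal T_t]$. Given $\Omega$ and the channel sequence, $Y_t$ has variance at most $1+P\bh_t^\dagger\bQ_t\bh_t$. Fano's inequality and the Gaussian entropy bound therefore give
\begin{equation}\label{E:Fano}
C\le\limsup_{T\to\infty}\ \sup_{\text{strategies}}J_T.
\end{equation}
Second, suppose that under some strategy the time averages of $r(\bh_t^\dagger\bQ_t\bh_t)$ and $\mu_t$ converge in probability to constants $R$ and $\nu$. Then
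\begin{equation}\label{E:Ach}
C\ge R-\alpha\nu.
\end{equation}
To see this, multiply i.i.d.\ $\mathcal{CN}(\mathbf 0,P'\bI)$ code symbols by $\bQ_t^{1/2}$, apply random coding, and let $P'\uparrow P$. With high probability the empirical covariance of the codebook is at most $P\bI$ in every slot, so \eqref{E:Power} holds.

\section{Feedback Control Policy: Beamforming}\label{S:BF}

We first construct the threshold policy on the continuous state space. We then compare it with an arbitrary strategy.

\subsection{The Threshold Policy}

\begin{lemma}\label{L:Bell}
There is a continuous function $\ell:[0,\infty)^2\to[0,\alpha]$ such that
\begin{equation}\label{E:Bell}
\ell=\min(\alpha,q),\qquad q(x):=c(x)+\K\ell(x)-D(g),\qquad D(g):=\K\ell(x^\circ).
\end{equation}
For fixed $g$, both $\ell$ and $q$ are nonincreasing in $z$ and vanish at $z=1$. Moreover $q\ge c$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{A:Bell}. \end{IEEEproof}

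Fix such an $\ell$. The policy $\Pol$ reports the channel direction in slot $0$ and always beamforms along the latest report. It reports again whenever the state for the current beam satisfies $q>\alpha$. By Lemma~\ref{L:Bell}, this is a threshold rule of the form $z<\zeta(g)$. Define
\begin{equation}\label{E:Jstar}
J^\star:=\E\big[r(\Gamma_L)-D(\Gamma_L)\big],\qquad w:=\alpha-\ell .
\end{equation}
One may read $w$ as the regret for reporting and $(q-\alpha)^+$ as the regret for staying silent.

\subsection{Comparison over One Cycle}

Fix a strategy and a horizon $T$. Cut time into \emph{cycles}, starting a new one in slot $0$ and at every report, and ending the last one at $T$. Condition on the past at the start of a cycle, and call that slot $0$. The cycle is then described by a fixed vector $\bh_0\ne\mathbf0$, its length $\tau\ge1$, and the matrices $\bQ_1,\bQ_2,\dots$ used while the silence lasts. The length is a bounded stopping time. The matrices are deterministic, since the transmitter observes nothing but silence.

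Within a cycle, $X_t$ and $z_t$ refer to the held beam $\bh_0/\|\bh_0\|$, and $z_t(\bff)$ is the alignment with another vector $\bff$.

\begin{lemma}\label{L:Dom}
There is a bounded stopping time $\ts\ge1$ with the following properties.
\begin{enumerate}
\item The pairs $(\ts,(g_t)_{t\ge0})$ and $(\tau,(g_t)_{t\ge0})$ have the same law.
\item For every $t$, every unit vector $\bff$ and every $\varphi(g,z)\ge0$ that is nondecreasing in $z$,
\[
\E[\varphi(g_t,z_t(\bff));\tau>t]\le\E[\varphi(g_t,z_t);\ts>t].
\]
\item For every $t\ge0$ and $a\in[0,1]$, $\Pr(1-z_t\le a\mid g_0,\dots,g_t,\ \ts>t)\ge a^{L-1}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{A:Dom}. \end{IEEEproof}

The same $\ts$ serves for all $t$ and all $\bff$. Hence a different $\bff$ can be used in each slot, which accounts for moving beams.

\begin{theorem}\label{T:BF}
For all $L\ge2$, $P>0$, $\alpha>0$ and $0\le\rho<1$, the policy $\Pol$ has net throughput $J^\star$, and $C\ge J^\star$. Every beamforming strategy satisfies $J_T\le J^\star+\alpha/T$ for all $T$.
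\end{theorem}
\begin{IEEEproof} See Appendix~\ref{A:BF}. \end{IEEEproof}

Thus a beamforming transmitter gains nothing from steering during silence, from randomization, or from richer reports.

\section{Feedback Control Policy: Arbitrary Transmission}\label{S:Cap}

Since $r$ is concave, a covariance of higher rank offers diversity, and Lemma~\ref{L:Dom} alone does not exclude a gain. For slot $t\ge1$ of a cycle, define the advantage
\begin{equation}\label{E:At}
A_t:=\E\big[r(\bh_t^\dagger\bQ_t\bh_t);\tau>t\big]-\E\big[r(y_t)+(q(X_t)-\alpha)^+;\ts>t\big].
\end{equation}
It can be bounded in terms of the held beam.

\begin{lemma}\label{L:Cov}
Let $\theta_t:=\min\{1-\lambda_{\max}(\bQ_t),\frac12\}$ and
\[
\Psi_t(x):=r\big((1-\theta_t)y+\theta_tu\big)-r(y)-(q(x)-\alpha)^+ .
\]
Then for every $G\ge0$,
\[
A_t\le\E\big[\theta_t(Pg_t)^2\one_{\{g_t\le G\}}+\Psi_t(X_t)\one_{\{g_t>G\}};\ \ts>t\big].
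\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{A:Cov}. \end{IEEEproof}

The main results are stated in terms of
\begin{equation}
\Delta:=\min\big\{\alpha,\sqrt{\alpha\epsilon P}\big\}.
\end{equation}

\begin{theorem}\label{T:Cap}
For every $L\ge2$ there is $\Delta_L^->0$ such that $\Delta\le\Delta_L^-\min(1,P)$ implies $C=J^\star$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{A:Cap}. \end{IEEEproof}

\begin{theorem}\label{T:Strict}
For every $L\ge2$ there is $\Delta_L^+<\infty$ such that $P\ge1$ and $\Delta\ge\Delta_L^+$ imply $C>J^\star$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{A:Strict}. \end{IEEEproof}

We comment on these results.
\begin{enumerate}
\item For any $P$ and $\alpha$, Theorem~\ref{T:Cap} applies when $\epsilon$ is small enough. For any $P$ and $\rho$, it applies when $\alpha$ is small enough. In both cases a scalar code with $\Pol$ is exactly optimal.
\item In the range of Theorem~\ref{T:Cap}, no code can exceed the throughput of $\Pol$ without reporting more often, or match it while reporting less often. In this range, this settles the Pareto question raised in \cite{HLK} over all codes. By Theorem~\ref{T:BF}, the same holds among beamforming strategies at every price.
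\item If $\alpha\ge\Delta_L^+$, beamforming is strictly suboptimal at all sufficiently high SNRs, however slow the fading. The proof traces this to deep fades, in which a report is not worth its price and the held beam can pass close to a null.
\item The mechanism behind Theorem~\ref{T:Cap} is as follows. Spreading power gains order $\Delta^2$ per slot in deep fades and loses at least order $\Delta$ elsewhere. It can pay only if silence almost certifies a deep fade. To arrange that, the receiver must often report while its beam is still accurate, and those reports cost more than the gain.
\end{enumerate}

The constants $\Delta_L^\pm$ given by the proofs are far apart. The next bound is explicit and holds at every Doppler frequency.

\begin{proposition}\label{P:Gap}
Let $\alpha<\ln2$ and $\gamma:=2(e^\alpha-1)/(2-e^\alpha)$. For all $P>0$ and $0\le\rho<1$,
\[
0\le C-J^\star\le\frac{\gamma^{L+2}}{2(L+2)(L-1)!\,P^L}.
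\]
\end{proposition}
\begin{IEEEproof} See Appendix~\ref{A:Gap}. \end{IEEEproof}

For three antennas at $20$ dB, as simulated in \cite{HLK}, and a price of half a bit, the gap is below $3\times10^{-7}$ nats.

\section{Conclusion}\label{S:Con}

For Gauss--Markov Rayleigh fading with one receive antenna, a per-slot power constraint and priced perfect CSI reports, threshold feedback with a held beam is the best beamforming strategy. For $P\ge1$, it achieves the net capacity when $\Delta$ is small and fails to do so when $\Delta$ is large. The exact boundary between these regimes, and the optimal covariance beyond it, remain open. The proofs do not cover several receive antennas, quantized reports, or power control across slots.

\appendix

\subsection{Proof of Lemma~\ref{L:Chan}}\label{A:Chan}

The components of $\bh_t$ along $\bff$ and orthogonal to it evolve independently. Given $\bh_0$, they are Gaussian with variance $\sigma_t^2$ per dimension, and their means have squared norms $\rho^{2t}y$ and $\rho^{2t}u$. The Poisson mixture form of the noncentral chi-square law gives \eqref{E:Poisson}. The sum $N:=N'+N''$ is Poisson with mean $\kappa_tg$, so the law of $g_t$ depends only on $g$. This proves 1).

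Take $t=1$. Given $(N,N')$, the power $g_1\sim\epsilon\Gamma_{L+N}$ is independent of
\[
z_1\sim\mathrm{Beta}(1+N',\,L-1+N-N').
\]
Hence, given $(N,g_1)$, the count $N'$ is binomial with parameters $(N,z_0)$. The law of $N$ given $(g_0,g_1)$ does not involve $z_0$.

For fixed $N$, the resulting kernel from $z_0$ to $z_1$ has a density. It is monotone, because the binomial law increases with $z_0$ and the beta law increases with $N'$. If $z_0\sim\mathrm{Beta}(1,L-1)$, the displayed law is the posterior of $z_0$ given $N'$, so $z_1\sim\mathrm{Beta}(1,L-1)$ too. Mixing over $N$ keeps all three properties. Finally, later powers are independent of $\mathcal F_1$ given $g_1$, so conditioning on them changes nothing.

\subsection{Proof of Lemma~\ref{L:Bell}}\label{A:Bell}

Let $\mathcal S$ be the set of continuous functions $[0,\infty)^2\to[0,\alpha]$ that are nonincreasing in $z$ for fixed $g$. It is convex and closed under locally uniform convergence. Put
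\[
(\mathsf F\ell)(x):=\min\{\alpha,\ c(x)+\K\ell(x)-\K\ell(x^\circ)\}.
\]
For $\ell\in\mathcal S$, Lemma~\ref{L:Chan} shows that $\K\ell$ is nonincreasing in $z$. By \eqref{E:Poisson}, it is also Lipschitz in each coordinate with constant $\alpha\kappa_1$. Thus $\mathsf F$ maps $\mathcal S$ into an equicontinuous, hence relatively compact, subset of $\mathcal S$. Bounded convergence and equicontinuity show that $\mathsf F$ is continuous. The Schauder--Tychonoff theorem gives a fixed point. The remaining claims follow from the monotonicity of $c$ and $\K\ell$ and from $c(x^\circ)=0$.

\subsection{Proof of Lemma~\ref{L:Dom}}\label{A:Dom}

Condition on the power sequence and write $M_t:=M_{g_{t-1},g_t}$. Let $m_t$ be the conditional probability of $\{\tau>t\}$. It is nonincreasing in $t$. It depends only on $g_0,\dots,g_t$, since later powers are independent of $\mathcal F_t$ given $g_t$.

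Let $\nu_0$ be the unit mass at $z=1$. Given $\nu_{t-1}$ of mass $m_{t-1}$, the measure $\nu_{t-1}M_t$ has no atoms. Let $\zeta_t$ be the smallest point of $[0,1]$ for which it gives mass $m_t$ to $[\zeta_t,1]$, and let $\nu_t$ be its restriction to that interval. Then $\zeta_t$ is a measurable function of $g_0,\dots,g_t$, and
\begin{equation}\label{E:Top}
\nu_t((a,1])=\min\{m_t,\ (\nu_{t-1}M_t)((a,1])\}.
\end{equation}
Set $\ts:=\min\{t\ge1:z_t<\zeta_t\}$. By Lemma~\ref{L:Chan}, $\nu_t$ is the conditional law of $z_t$ restricted to $\{\ts>t\}$. Its mass is $m_t$, which proves 1).

Fix $\bff$, and let $\nu_t^{\bff}$ be the conditional law of $z_t(\bff)$ restricted to $\{\tau>t\}$. It too has mass $m_t$. We show by induction that $\nu_t^{\bff}((a,1])\le\nu_t((a,1])$ for all $a$. This is clear for $t=0$. For $t\ge1$,
\[
\nu_t^{\bff}((a,1])\le\min\{m_t,(\nu_{t-1}^{\bff}M_t)((a,1])\}\le\min\{m_t,(\nu_{t-1}M_t)((a,1])\}=\nu_t((a,1]).
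\]
The first step uses $\{\tau>t\}\subset\{\tau>t-1\}\in\mathcal F_{t-1}$. The second uses the induction hypothesis, the equality of the masses and the monotonicity of $M_t$. Integrating $\varphi$ gives 2).

Let $\pi$ be the law $\mathrm{Beta}(1,L-1)$. Since $M_t$ is monotone and preserves $\pi$, induction in \eqref{E:Top} gives $\nu_t((a,1])\ge m_t\pi((a,1])$. This is 3).

\subsection{Proof of Theorem~\ref{T:BF}}\label{A:BF}

\emph{Achievability.} Under $\Pol$, let $X_t$ be the state just before the decision in slot $t\ge1$. For either decision, \eqref{E:Bell} gives
\[
\alpha\mu_t+(1-\mu_t)c(X_t)=D(g_t)+\ell(X_t)-\E[\ell(X_{t+1})\mid\mathcal F_t].
\]
Since $\ell$ is bounded, the net throughput is $J^\star$.

This controlled chain has a positive transition density, the sets $\{g\le G\}$ are small, and $\E[g_{t+1}\mid X_t]=\rho^2g_t+L\epsilon$. It is therefore positive Harris recurrent, its invariant law has a positive density, and it obeys the law of large numbers \cite{MT}. By \eqref{E:Ach}, $C\ge J^\star$.

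\emph{Converse.} For a cycle of an arbitrary strategy, define
\[
S:=\E\Big[\alpha+\sum_{t=1}^{\tau-1}\big(r(g_t)-r(\bh_t^\dagger\bQ_t\bh_t)\big)-\sum_{t=0}^{\tau-1}D(g_t)\Big].
\]
The number of cycles exceeds the number of reports by at most one, and the rate in the first slot of a cycle is at most $r(g_0)$. Summing over cycles gives
\begin{equation}\label{E:Sum}
TJ_T\le TJ^\star+\alpha-\E\sum_{\text{cycles}}S.
\end{equation}
By \eqref{E:Bell}, $c-D=\ell-\K\ell+(q-\alpha)^+$. Also $c$, $q$ and $\ell$ vanish at $X_0$. Optional stopping yields
\[
\E\Big[\alpha+\sum_{t<\ts}\big(c(X_t)-D(g_t)\big)\Big]=\E\Big[w(X_{\ts})+\sum_{t<\ts}(q(X_t)-\alpha)^+\Big].
\]
Combining this with part 1) of Lemma~\ref{L:Dom} and definition \eqref{E:At} gives
\begin{equation}\label{E:Id}
S=\E\,w(X_{\ts})-\sum_{t\ge1}A_t.
\end{equation}
If $\bQ_t=\bff_t\bff_t^\dagger$, part 2) of Lemma~\ref{L:Dom} with $\bff=\bff_t$ and $\varphi=r(gz)$ gives $A_t\le0$. Thus $S\ge0$ for beamforming strategies, and \eqref{E:Sum} completes the proof.

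\subsection{Proof of Lemma~\ref{L:Cov}}\label{A:Cov}

Write $\bQ_t=\sum_i\lambda_i\bff_i\bff_i^\dagger$ with orthonormal $\bff_i$ and $\lambda_1\ge\lambda_2\ge\cdots$. Put $y^{(i)}:=|\bff_i^\dagger\bh_t|^2$. Under the weights $\lambda_i$, the variance of $y^{(i)}$ is at most
\[
\sum_i\lambda_i(y^{(i)}-y^{(1)})^2\le(1-\lambda_1)g_t^2\le2\theta_tg_t^2 .
\]
Since $r''\ge-P^2$, Taylor's formula gives
\[
r(\bh_t^\dagger\bQ_t\bh_t)\le\sum_i\lambda_ir(y^{(i)})+\theta_t(Pg_t)^2.
\]
We also have
\[
r(\bh_t^\dagger\bQ_t\bh_t)\le r\big((1-\theta_t)y^{(1)}+\theta_t(g_t-y^{(1)})\big),
\]
because $\lambda_1\le1-\theta_t$ and $\lambda_2\le\theta_t$. As $\theta_t\le\frac12$, the right side is nondecreasing in $y^{(1)}$ for fixed $g_t$.

Use the first bound on $\{g_t\le G\}$ and the second on $\{g_t>G\}$. Apply Lemma~\ref{L:Dom} to each term, and drop $-(q-\alpha)^+$ on $\{g_t\le G\}$.

\subsection{Proof of Theorem~\ref{T:Cap}}\label{A:Cap}

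Put
\[
d:=\Delta/P,\qquad n:=\lceil d/\epsilon\rceil,\qquad v:=n\epsilon,\qquad\eta:=\frac1{6L},\qquad k:=250L^2.
\]
Assume $d\le\frac14$ and $k\Delta\le1$. There are two cases.
\begin{itemize}
\item In the \emph{fast} case $\alpha\le\epsilon P$, we have $\Delta=\alpha$, $d\le\epsilon$ and $n=1$.
\item In the \emph{slow} case $\alpha>\epsilon P$, we have $\alpha\epsilon=d\Delta$ and $\epsilon<d\le v\le2d$. For $t\le n$, it follows that $\rho^{2t}\ge1-t\epsilon\ge\frac12$ and $\Lambda_t\le2t\epsilon$.
\end{itemize}
In both cases $d\le v\le1$, $n\Delta\le2\alpha$, and $\sigma_t^2\ge t\epsilon/2$ for $t\le n$.

\emph{Step 1: Reporting with an accurate beam is costly.} We show that, for all parameter values and every integer $m\ge1$,
\begin{equation}\label{E:ell}
\ell(x)\le c(x)+\sum_{t=1}^{m-1}\min\Big\{LPu,\sqrt{\frac{\pi Lu}{t\epsilon}}\Big\}+\frac{\alpha u}{m\epsilon}.
\end{equation}
Let $\tilde c:=\ell-\K\ell+D=\min(c,\alpha-\K\ell+D)$, so that $0\le\tilde c\le c$. Iterate $\ell=\tilde c-D+\K\ell$ at $x$ and at $x^\circ$, and subtract. The terms in $D$ cancel, because the power has the same law from both states. Hence
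\[
\ell(x)=\sum_{t=0}^{m-1}\big(\K^t\tilde c(x)-\K^t\tilde c(x^\circ)\big)+\K^m\ell(x)-\K^m\ell(x^\circ).
\]
In \eqref{E:Poisson}, the counts for $x^\circ$ can be taken as $(N'+N'',0)$. They agree with those for $x$ when $N''=0$. So for $\varphi\ge0$ and $t\ge1$,
\[
\K^t\varphi(x)-\K^t\varphi(x^\circ)\le\E[\varphi(X_t);N''\ge1].
\]
For $\varphi=\ell$ and $t=m$, this is at most $\alpha\kappa_mu$. For $\varphi=\tilde c$, note that
\[
\E[\Gamma'_{L-1+N''};N''\ge1]\le L\kappa_tu,\qquad\E\,\Gamma_{1+N'}^{-1/2}\le\sqrt\pi.
\]
The bounds $c\le Pu$ and $c\le\sqrt{u/y}$ then give $LPu$ and $\sqrt{\pi L\kappa_tu}$, respectively. This proves \eqref{E:ell}.

Taking $m=n$ gives $\ell\le nLPu+\alpha u/v\le3L\alpha u/d$. Consequently
\begin{equation}\label{E:Tube}
w\ge\alpha/2\ \text{ on }\{u\le\eta d\},\qquad D\le3L^2\Delta.
\end{equation}
The second bound follows from $D\le\alpha$ in the fast case. In the slow case it follows because $\E u_1=(L-1)\epsilon$ when $u_0=0$.

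\emph{Step 2: Spreading power loses outside deep fades.} We first claim that
\begin{equation}\label{E:Forced}
D+\K w\le6L^2\Delta\quad\text{when } g>kd \text{ and } u>g/3.
\end{equation}
In the fast case the left side is at most $2\alpha=2\Delta$. In the slow case, fix the beam and regard all functions as functions of $\bh$. Let $\bar\bh$, of power $\bar g$, satisfy the conditions in \eqref{E:Forced}, and put
\[
b(\bh):=12\alpha\|\bh-\bar\bh\|^2/\bar g .
\]
By convexity, $\|\rho\bh-\bar\bh\|^2\le\|\bh-\bar\bh\|^2+\epsilon\bar g$. Therefore
\[
\K b-b\le12\alpha\epsilon(1+L/\bar g)\le12\Delta(d+L/k)\le3L^2\Delta.
\]
On $\{b\le\alpha\}$ we have $u\ge\bar g/12$ and $g\le2\bar g$. There, \eqref{E:c} gives $c\ge k\Delta/36\ge6.9L^2\Delta$.

Suppose that $\omega:=\sup(w-b)>0$. By \eqref{E:Bell}, $w=(\K w+D-c)^+$. At any point where $w>b$, we have $w>0$ and $b<\alpha$, so
\[
w-b\le\omega+\K b-b+D-c\le\omega-0.9L^2\Delta .
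\]
This contradicts the definition of $\omega$. Hence $w\le b$, and $\K w(\bar\bh)\le\K b(\bar\bh)\le3L^2\Delta$. This proves \eqref{E:Forced}.

We deduce that
\begin{equation}\label{E:Psi}
\Psi_t(x)\le-\theta_tk\Delta/6\quad\text{when }g>kd.
\end{equation}
For such $g$ we have $Pg/(1+Pg)\ge k\Delta/2$. By concavity, every state satisfies
\begin{equation}\label{E:Tan}
\Psi_t(x)\le\theta_t\frac{P(u-y)}{1+Py},
\end{equation}
which gives \eqref{E:Psi} if $u\le g/3$. If $u>g/3$, then $(1-\theta_t)y+\theta_tu\le2g/3$, and $r(g)-r(2g/3)\ge k\Delta/6$. Since $q-\alpha=c-D-\K w$, \eqref{E:Forced} gives
\[
\Psi_t\le(c-k\Delta/6)-(c-6L^2\Delta)\le-k\Delta/12\le-\theta_tk\Delta/6 .
\]

\emph{Step 3: A positive advantage requires wasteful reports.} In a given cycle, put
\[
e_t^-:=\Pr(g_t\le kd,\ \ts>t),\qquad e_t^+:=\Pr(g_t>kd,\ \ts>t),
\]
\[
p_t:=\Pr(t-n<\ts\le t,\ u_{\ts}\le\eta d).
\]
Lemma~\ref{L:Cov} with $G=kd$, together with \eqref{E:Psi}, gives
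\begin{equation}\label{E:Adv}
A_t\le\theta_tk\Delta\big(k\Delta e_t^--e_t^+/6\big).
\end{equation}
We find $H=H(L)\ge2$ such that, if $6Hk\Delta\le1$, then
\begin{equation}\label{E:Key}
A_t\le Hk^2\Delta^2p_t+\tfrac12k^2\Delta^2\,\one_{\{t<n,\ g_0\le\eta d\}}.
\end{equation}
By \eqref{E:Adv}, it suffices to have
\begin{equation}\label{E:Har}
e_t^-\le H(e_t^++p_t).
\end{equation}
Let $s:=(t-n)^+$ and $E:=\{u_j\le\eta d\text{ for }s<j\le t,\text{ and }y_t>kd\}$. Then
\begin{equation}\label{E:Event}
\Pr(E,\ \ts>s)\le e_t^++p_t.
\end{equation}
Set $\beta:=\eta^2/(1600Lk)$. We distinguish three ranges of $t$.

(a) Let $t\ge n$. Condition on $g_0,\dots,g_s$ and on $\ts>s$, and put $\chi:=\rho^{2n}g_s/v$. Since $v/2\le\sigma_n^2\le v$, the density of $\bh_t$ on $\{\|\bh\|^2\le kd\}$ is at most $(\pi v/2)^{-L}e^{2k-\chi/2}$. Thus the conditional probability of $\{g_t\le kd\}$ is $\lesssim(d/v)^Le^{-\chi/2}$.

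By part 3) of Lemma~\ref{L:Dom}, the event $\{\rho^{2n}u_s\le\eta v/16\}$ has conditional probability $\gtrsim(1+\chi)^{1-L}$. Given $\mathcal F_s$ on this event, the condition on $u$ in $E$ has probability $\gtrsim(d/v)^{L-1}$, for the following reasons.
\begin{itemize}
\item In the fast case there is one step. The orthogonal component has density at least $(\pi\epsilon)^{1-L}e^{-4}$ on the ball of squared radius $\eta d$.
\item In the slow case $u_s\le\eta d/4$. By \eqref{E:BM}, it suffices that the orthogonal part of $\bB$ have squared norm at most $\eta d/4$ throughout $[0,4d]$. By scaling, this has probability $\gtrsim1$.
\end{itemize}
Independently, $y_t>kd$ has probability at least $e^{-kd/\sigma_n^2}\ge e^{-2k}$, by \eqref{E:Poisson}. So $E$ has conditional probability $\gtrsim(d/v)^{L-1}(1+\chi)^{1-L}$. Now $d\le v$ and $e^{-\chi/2}\lesssim(1+\chi)^{1-L}$. Averaging and using \eqref{E:Event} gives \eqref{E:Har}.

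(b) Let $t<n$ and $t\epsilon>\beta d$. This occurs only in the slow case, and $u_s=u_0=0$. As in (a), the condition on $u$ has probability $\gtrsim1$. Also $\Pr(y_t>kd)\ge e^{-2k/\beta}$. Hence $e_t^++p_t\gtrsim1$, and \eqref{E:Har} holds. Fix $H\ge2$ large enough for (a) and (b).

(c) Let $t<n$ and $t\epsilon\le\beta d$. If $g_0\le\eta d$, then \eqref{E:Key} follows directly from \eqref{E:Adv}. If $p_t\ge\frac12$, then \eqref{E:Har} holds. Assume that neither is the case.

Let $E'$ be the event that $\|\bB\|^2\le\eta d/25$ throughout $[0,2\beta d]$. Doob's inequality gives
\[
\Pr(E'^c)\le50L\beta/\eta=\eta/(32k).
\]
On $E'$ we have $u_j\le\eta d/25$ for $j\le t$, and $y_t\ge(1-\beta)(4/5)^2\eta d\ge\eta d/2$. In particular,
\[
\Pr(E',\ \ts>t)\ge\Pr(E')-p_t\ge\tfrac14 .
\]
By \eqref{E:Psi} and \eqref{E:Tan}, $\Psi_t(X_t)\le\theta_tk\Delta$ always, and $\Psi_t(X_t)\le-\theta_t\eta\Delta/8$ on $E'$. Lemma~\ref{L:Cov} with $G=0$ gives $A_t\le\theta_t\Delta(\eta/32-\eta/32)=0$. This completes the proof of \eqref{E:Key}.

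\emph{Step 4: Summation.} Choose $\Delta_L^-:=1/(8Hk^2)$. The hypothesis of the theorem then implies all the smallness assumptions above. Let $p:=\Pr(u_{\ts}\le\eta d)$, so that $\sum_tp_t\le np$. From \eqref{E:Key} and $n\Delta\le2\alpha$,
\[
\sum_{t\ge1}A_t\le\frac\alpha4\big(p+\one_{\{g_0\le\eta d\}}\big).
\]
By \eqref{E:Tube}, $\E\,w(X_{\ts})\ge\alpha p/2$. Since $u\le g$, part 1) of Lemma~\ref{L:Dom} gives $p\ge\Pr(g_\tau\le\eta d)$. So \eqref{E:Id} yields
\[
S\ge\frac\alpha4\big(\Pr(g_\tau\le\eta d)-\one_{\{g_0\le\eta d\}}\big).
\]
Each cycle starts where the previous one ends, so these bounds telescope in expectation to at least $-\alpha/4$. By \eqref{E:Sum}, every strategy has $J_T\le J^\star+5\alpha/(4T)$. The theorem follows from \eqref{E:Fano} and Theorem~\ref{T:BF}.

\subsection{Proof of Theorem~\ref{T:Strict}}\label{A:Strict}

Put $\delta:=\alpha\epsilon$. Then $\alpha\ge\Delta$ and $P\delta\ge\Delta^2$. Run $\Pol$ in its stationary regime, and let $\nu$ be its report frequency.

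\emph{Case 1: $\delta$ is large.} Assume $\delta\ge1$. Never reporting is a beamforming strategy, so $J^\star\ge\E r(\Gamma_1)$. For integers $j\ge0$,
\begin{equation}\label{E:Harm}
\E r(\Gamma_{1+j})-\E r(\Gamma_1)\le\E\ln\Gamma_{1+j}-\E\ln\Gamma_1\le j.
\end{equation}
Taking $j=L-1$ gives $\alpha\nu\le L$. With $m:=\lceil\sqrt{\alpha/\epsilon}\rceil$, we get $\kappa_m\le\delta^{-1/2}$ and $m\nu\le2L\delta^{-1/2}$.

Let $X'=(y',u')$ be the state in slot $t$ for the beam used in slot $t-m$. By \eqref{E:Poisson} and \eqref{E:Harm},
\[
\E r(y')\le\E r(\Gamma_1)+L\kappa_m .
\]
By \eqref{E:c} and \eqref{E:Poisson}, $\E c(X')^2\lesssim\E\sqrt{u'/y'}\lesssim1$. The rate in slot $t$ is $r(y')$ unless a report occurs in $(t-m,t]$, in which case it is at most $r(y')+c(X')$. The Cauchy--Schwarz inequality gives
\[
J^\star-\E r(\Gamma_1)\lesssim\delta^{-1/4}.
\]
Isotropic transmission without feedback gives $C\ge\E r(\Gamma_L/L)$. The difference $\E r(\Gamma_L/L)-\E r(\Gamma_1)$ is positive by strict concavity. It is continuous in $P$ and has a positive limit as $P\to\infty$, so it is $\gtrsim1$ for $P\ge1$. Hence there is $\delta_L$ such that $C>J^\star$ whenever $\delta\ge\delta_L$.

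\emph{Case 2: $\delta<\delta_L$.} Take $\Delta$ large, so that $\alpha\ge3$ and $\epsilon\le\frac12$. Now put $m:=\lceil3\alpha\rceil$. Then $3\delta\le m\epsilon\le4\delta$, and so
\[
\rho^{2m}\asymp1,\qquad\Lambda_m\asymp\sigma_m^2\asymp\delta,\qquad\hat g:=400L\Lambda_m\asymp\delta .
\]

We first show that $\Pol$ reports at powers below $3\hat g$ with positive frequency. Suppose that $q\le\alpha$ on $\{g\le2\hat g\}$, so that $\ell=c+\K\ell-D$ there. By Lemma~\ref{L:Chan}, there is a Markov coupling of two fixed-beam chains, $X_t$ from $(0,\hat g)$ and $X_t'$ from $(\hat g,0)$, with equal powers and $y_t\le y_t'$. Let $\tau$ be the smaller of $m$ and the first time the power exceeds $2\hat g$. Optional stopping and the monotonicity of $\ell$ give
\[
\alpha\ge\ell(X_0)-\ell(X_0')\ge\E\sum_{t<\tau}\big(r(y_t')-r(y_t)\big).
\]
By Doob's inequality, $\|\bB\|^2\le\hat g/100$ throughout $[0,\Lambda_m]$ with probability at least $\frac34$. Apply this with \eqref{E:BM} to each chain. With probability at least $\frac12$, for all $t\le m$,
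\[
g_t\le2\hat g,\qquad y_t\le0.01\rho^{2t}\hat g,\qquad y_t'\ge0.81\rho^{2t}\hat g.
\]
Since $P\rho^{2m}\hat g\gtrsim\Delta^2$, each summand then exceeds $1$ when $\Delta$ is large. This gives $\alpha\ge m/2$, which is false. So the relatively open set $\{q>\alpha,\ g<3\hat g\}$ is nonempty, and it has positive stationary probability.

Now let slot $0$ be a report with $g_0<3\hat g$, and let $X_j$ be the state for the beam reported there. By \eqref{E:ell}, there is $\eta'=\eta'(L)\in(0,1]$ such that $u\le\eta'\delta$ implies
\[
\ell\le c+4\alpha\sqrt{\pi L\eta'}+\alpha\eta'\le c+\alpha/4 .
\]
If also $y\ge\delta e^{-\alpha/4}$, then $c\le\ln(1+e^{\alpha/4})\le\alpha/2$. In that case $\ell<\alpha$ and no report is sent. Thus the event $F$ of silence in slots $1,\dots,m$ contains the intersection of the two independent events
\[
U:=\Big\{\max_{j\le m}u_j\le\eta'\delta,\ \ u_m\ge\rho^{2m}\eta'\delta/2\Big\},\qquad
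V:=\Big\{\min_{1\le j\le m}y_j\ge\delta e^{-\alpha/4}\Big\}.
\]
We record four estimates.
\begin{itemize}
\item By \eqref{E:BM}, Brownian scaling and $\Lambda_m\asymp\delta$, we have $\Pr(U)\gtrsim1$.
\item Each $y_j$ has density at most $1/\epsilon$, so $\Pr(V^c)\le4\alpha^2e^{-\alpha/4}$.
\item Since $g_0\lesssim\delta\asymp\sigma_m^2$, the density of $y_m$ on $[0,\delta]$ is $\gtrsim1/\delta$.
\item For $y\ge\delta/\Delta$ we have $Py\ge1$, so $P/(1+Py)\ge1/(2y)$.
\end{itemize}
Restricting to $\delta/\Delta\le y_m\le\delta$, we obtain constants $a_1,a_2>0$, depending only on $L$, such that
\[
\E\Big[\frac{Pu_m}{1+Py_m};F\Big]\ge a_1\ln\Delta-a_2\Delta\alpha^2e^{-\alpha/4}.
\]
The last term is bounded because $\Delta\le\alpha$. So the right side exceeds $L$ when $\Delta$ is large.

Modify $\Pol$ as follows. Keep the report times, and let each report also say whether $g_0<3\hat g$. After such a report of a direction $\bff$, if $F$ occurs, use in slot $m$ the covariance
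\[
(1-\theta)\bff\bff^\dagger+\frac{\theta}{L-1}\big(\bI-\bff\bff^\dagger\big).
\]
At $\theta=0$, the derivative of the expected rate in that slot is
\[
\E\Big[\frac{Pu_m/(L-1)-Py_m}{1+Py_m};F\Big]\ge\frac L{L-1}-1>0 .
\]
Differentiation under the expectation, including the average over $g_0$, is justified by the bound $Pg_m$. A small $\theta>0$ therefore raises the stationary throughput at the same feedback cost. The modified rate is a function of $m+1$ consecutive states of the controlled chain, so its time average converges. By \eqref{E:Ach}, $C>J^\star$.

\subsection{Proof of Proposition~\ref{P:Gap}}\label{A:Gap}

Take $G=\gamma/P$ in Lemma~\ref{L:Cov}. For $g>G$ we have $r(g)-r(g/2)\ge\alpha$. If $u\le y$, then $\Psi_t\le0$. If $u>y$ and $g>G$, then
\[
\Psi_t\le r(g/2)-r(y)-(q-\alpha)\le c-q\le0 .
\]
By part 1) of Lemma~\ref{L:Dom}, it follows that $A_t\le\frac12\E[(Pg_t)^2;g_t\le G,\ \tau>t]$. Now \eqref{E:Id}, \eqref{E:Sum} and \eqref{E:Fano} give
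\[
C-J^\star\le\frac{P^2}2\int_0^G\frac{g^{L+1}e^{-g}}{(L-1)!}\,dg\le\frac{\gamma^{L+2}}{2(L+2)(L-1)!\,P^L}.
\]
The lower bound is part of Theorem~\ref{T:BF}.

\end{document}
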